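# Fundamental Limits of Covert Bit Insertion in Packets with Dependent Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert user Alice appends bits to the packets of an authorized flow, while a warden Willie watches the packet sizes. When the sizes are independent and identically distributed, she can hide on the order of $\sqrt n$ bits in $n$ packets. We determine the limit for dependent sizes from a finite set, in three scenarios. 1) The sizes form an irreducible aperiodic Markov chain, and Alice may delay the flow by a fixed number of packets. We show that the limit is $n^{\gamma+o(1)}$ with $\gamma=\min\{1/2,\,1-1/\alpha\}$, where $\alpha$ is the critical Rényi order for recovering from a single insertion. Without delay, every exponent in $(0,1/2]$ occurs with only three packet sizes. 2) The sizes are a function of a finite irreducible aperiodic Markov chain, and the delay is a sufficiently large constant or is unlimited. The limit is then either $\Theta(\sqrt n)$ or bounded, and a polynomial-time test tells which. Without delay, boundedness is undecidable. 3) The sizes are stationary with summable $\beta$-mixing coefficients, and the delay is unlimited. We find the exact constant in front of $\sqrt n$. It is governed by the least variance of the total size plus a nondecreasing function of the sizes.

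**Keywords: Covert Communication, Bit Insertion, Square Root Law, Markov Traffic, Rényi Divergence, Monotone Coupling**

## I. Introduction

Encryption hides what is said, but an observer still learns that someone is speaking. Covert communication asks how much can be sent when that fact must also stay hidden. The usual answer is the square root law: on the order of $\sqrt n$ bits in $n$ uses of the medium. Bash et al. [2] proved it for Gaussian channels, and exact constants for memoryless channels followed [3]–[5].

Soltani, Goeckel, Towsley, and Houmansadr [1] posed the question for packet payloads. Jack sends $n$ packets to Steve. Alice lengthens some of them, Willie inspects the sizes, and Bob removes the added bits. For independent and identically distributed (i.i.d.) sizes, [1] proves the square root law. Protocols and codecs, however, produce dependent sizes. For that case, [1, Thm. 3] asserts that order $c(n)/\sqrt n$ bits can be inserted on average, where $c(n)$ is the expected number of packets whose size is not determined by the past. No converse is given.

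Related work suggests that memory affects only the constant. The square root law holds for independent embedding changes in Markov covers with positive transition probabilities [6], [7], and for broader dependent covers under nondegeneracy conditions [8]. Santi et al. [9] recently showed that the gain from covertly controlling a finite Markov decision process is either $\Theta(\sqrt n)$ or bounded, under an identifiability condition and a relative entropy budget.

Bit insertion behaves differently, because Alice can never shorten a packet. Lengthening one packet may force her to lengthen later ones, and Jack's traffic decides how long this lasts. We prove the following for sizes from a finite set, optimizing over all insertion schemes.

- For irreducible aperiodic Markov sizes and any fixed delay, we characterize the exponent of the number of covert bits (Theorem 1). In the zero-delay setting used by the schemes of [1], it can be any number in $(0,1/2]$ (Corollary 1).
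- For hidden Markov sizes, a large enough constant delay removes all intermediate exponents (Theorem 2). Without delay, it is undecidable whether the number of covert bits is bounded (Proposition 1).
- For every stationary source with summable $\beta$-mixing coefficients, and unlimited delay, we find the exact square root constant (Theorem 3).

These results also show that [1, Thm. 3] does not hold in general (Section VI-A).

Exponents below $1/2$ are known to arise from heavy-tailed likelihood ratios, in sparse mixture detection [10] and for particular insertion policies in a queue [11]. In our problem Alice shapes that tail adaptively. The main step of Theorem 1 shows that a strategy that does well at one large scale can be restarted to do well at all scales. Theorem 3 extends to dependent sources a minimum-variance principle that Alekseev introduced for antichains in products of partially ordered sets (see [12]).

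Section II gives the model. Sections III, IV, and V treat the three assumptions. Section VI discusses the results, Section VII lists future work, and Section VIII concludes.

## II. System Model and Metrics

### A. System Model

Jack's packet sizes are the first $n$ terms of a stationary process $(X_i)$ with mean $\mu$. They take values in a finite set $\mathcal A$ of positive integers, and $\Delta=\max\mathcal A-\min\mathcal A$. Alice forwards packets of sizes $Y_i\in\mathcal A$ with $Y_i\ge X_i$. Packet $i$ is *padded* if $Y_i>X_i$. The number of inserted bits is
$$n_c=\sum_{i=1}^n (Y_i-X_i).$$

A scheme has *delay* $d\in\{0,1,\dots,\infty\}$ if $Y_i$ is a function of $X_1,\dots,X_{i+d}$ and of randomness that is independent of Jack and hidden from Willie. Alice can simulate any sizes beyond the $n$th. Schemes may depend on $n$. As in [1], each packet has a flag bit that Willie does not see, which Alice uses to help Bob (Section VI-B).

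We consider three assumptions, each more general than the one before.

- **Assumption 1:** $(X_i)$ is an irreducible aperiodic Markov chain on $\mathcal A$.
- **Assumption 2:** $X_i=\phi(Z_i)$, where $(Z_i)$ is a stationary, finite, irreducible, aperiodic Markov chain.
- **Assumption 3:** $\sum_r\beta(r)<\infty$. Here $\beta(r)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i>r}$ and the product of their laws.

A word of sizes is *possible* if Jack produces it with positive probability. Words of equal length are ordered coordinatewise.

### B. Hypothesis Testing

Willie knows Jack's law and Alice's scheme. He observes $X_1^n\sim\mathbb P_0$ under $H_0$ and $Y_1^n\sim\mathbb P_1$ under $H_1$. His least error probability is
$$\mathbb P_e=\min\frac{\mathbb P_{FA}+\mathbb P_{MD}}2=\frac{1-\mathbb V(\mathbb P_1,\mathbb P_0)}2\ \ge\ \frac12-\sqrt{\frac{\mathcal D(\mathbb P_1\|\mathbb P_0)}8},\tag{1}$$
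where $\mathbb V$ is total variation distance and $\mathcal D$ is relative entropy.

### C. Covertness

Fix $\epsilon\in(0,1/2)$ and a delay.

- Alice *can covertly insert* $k_n$ bits if some schemes have $\mathbb P(n_c\ge k_n)\to1$ and $\mathbb P_e\ge\frac12-\epsilon$ for all large $n$.
- Willie *detects* $k_n$ bits if $\mathbb P(n_c\ge k_n)\to1$ implies $\mathbb P_e\to0$.
- The throughput is *bounded* if Willie detects $k_n$ bits whenever $k_n\to\infty$.

Under each assumption the total size has variance $\mathcal O(n)$. As in [1], Chebyshev's inequality then shows that Willie detects $\omega(\sqrt n)$ bits at every delay.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## III. Assumption 1: Packet Sizes Form a Markov Chain

In this section the delay $d$ is finite and fixed. Let $P$ be the transition matrix and $p_*$ its least positive entry. A transition of probability zero is *forbidden*. For $w\in\mathcal A^t$, write $P_y(w)=P(y,w_1)P(w_1,w_2)\cdots P(w_{t-1},w_t)$.

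When Alice chooses $Y_t$, she sees the *window* $\xi_t=(X_t,\dots,X_{t+d})$. A *configuration* is a pair $(\xi,y)$, where $\xi$ is a possible window with first size $x$, and $y\ge x$. It is *open* if $y>x$ and *closed* otherwise. An open configuration is an *entry* if $P(s,x)P(s,y)>0$ for some size $s$. Thus the entries are the ways to begin padding without a forbidden transition. Let $K$ be the number of configurations.

A *rule* from an open configuration $(\xi,y)$ says how Alice continues. Starting from $\xi_0=\xi$ and $Y_0=y$, it chooses $Y_t\ge X_t$ as a randomized function of $\xi_1,\dots,\xi_t$ until
$$\tau=\min\{t\ge1:Y_t=X_t\}.$$
A packet of the largest size cannot be padded. Hence there is $\kappa<1$ such that every rule satisfies
$$\mathbb P(\tau\ge t)\le C\kappa^t.\tag{2}$$

For a rule from $(\xi,y)$, and for any measure $m$ on $\mathcal A^t$, define
$$\nu_t(w)=\mathbb P(\tau\ge t,\ Y_1^t=w),\qquad \|m\|_\alpha=\Big(\sum_w m(w)^\alpha P_y(w)^{1-\alpha}\Big)^{1/\alpha}.$$
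For $\alpha>1$, the norm is infinite if $m$ charges a word with $P_y(w)=0$. For a probability measure, $\frac{\alpha}{\alpha-1}\ln\|m\|_\alpha$ is the Rényi divergence of order $\alpha$ from $P_y$. The *critical order* is
$$\alpha_d=\sup\Big\{\alpha>1:\ \sum_{t\ge1}\|\nu_t\|_\alpha<\infty\text{ for some rule from some entry}\Big\},$$
with $\alpha_d=1$ if the set is empty. It concerns a single insertion and does not involve $n$.

**Theorem 1.** Under Assumption 1 with finite delay $d$:

(a) For every $\alpha\in(1,2]$ with $\alpha<\alpha_d$, Alice can covertly insert $c\,n^{1-1/\alpha}$ bits for some $c>0$.

(b) For every $\gamma>1-1/\alpha_d$, Willie detects $n^\gamma$ bits.

(c) If $\alpha_d=1$, the throughput is bounded.

Thus the throughput exponent is exactly $\min\{1/2,\,1-1/\alpha_d\}$. The square root law holds if $\alpha_d>2$ and fails if $\alpha_d<2$.

We use Hölder's inequality in the following form. For $1<\alpha<\alpha'$ there is $\vartheta\in(0,1)$ such that
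$$\|m\|_\alpha\le\|m\|_1^{\vartheta}\,\|m\|_{\alpha'}^{1-\vartheta}.\tag{3}$$
The converse rests on the next lemma, proved in Appendix A. It turns divergence of a moment into a tail bound that holds at every scale and for every rule.

**Lemma 1.** If $1+a>\alpha_d$, there is $c_1>0$ such that every rule from every entry satisfies
$$\sum_{t\ge1}\sum_{w\in\mathcal A^t}\big(\nu_t(w)-\lambda P_y(w)\big)^+\ge c_1\lambda^{-a}\qquad\text{for all }\lambda\ge1.\tag{4}$$

*Proof of Theorem 1.* *(Achievability)* By (2) and (3), some rule from some entry $(\xi,y)$ has $\|\nu_t\|_\alpha\le C\kappa_1^t$ with $\kappa_1<1$. Let $s$ be a size as in the definition of an entry. Fix $0<\varrho<1-\kappa_1$.

**Construction:** Alice privately marks each position independently with probability $\varrho$. A position $i$ is a *renewal* if $Y_i=s$ and it carries a mark that has not been erased. After a renewal at $i$, she tosses a coin with heads probability $q=\theta n^{-1/\alpha}$. On heads she acts as follows.

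- If $\xi_{i+1}\ne\xi$, she erases the marks at $i+1,\dots,i+1+d$.
- If $\xi_{i+1}=\xi$, she sends $Y_{i+1}=y$ and follows the rule. She erases the marks at $i+1,\dots,i+1+\tau+d$.

All other packets are forwarded unchanged.

**Analysis:** *(Covertness)* Give Willie the surviving marks, with independent marks supplied under $H_0$. A *cycle* consists of the sizes and marks after one renewal, up to and including the next. Because of the erasures, no decision made before a renewal depends on a later size. The cycles are therefore i.i.d. under both hypotheses. Their laws are $\Pi_0$ and $(1-q)\Pi_0+q\Pi'$, where $\Pi'$ is the law given heads.

Consider a cycle with sizes $(w_0,w_1,\dots)$. If the rule is used and $\tau=t$, the factors in $\Pi'$ and $\Pi_0$ agree after the first $t+d+1$ positions. Those positions are unmarked, and their first transition and last $d$ transitions each have probability at least $p_*$. Hence
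$$\frac{d\Pi'}{d\Pi_0}\le C+C\sum_{t\ge1}(1-\varrho)^{-t}\,\frac{\nu_t(w_1^t)}{P_y(w_1^t)}\,\mathbb I\{w_0=y,\ \text{length}>t\}.$$
The first term covers the case $\xi_{i+1}\ne\xi$. By Minkowski's inequality, the $L^\alpha(\Pi_0)$ norm of this density is at most $C+C\sum_t(1-\varrho)^{-t}\|\nu_t\|_\alpha$, which is finite.

For $u\ge-1$ and $1<\alpha\le2$, we have $(1+u)\ln(1+u)-u\le C|u|^\alpha$. Taking $u=q(d\Pi'/d\Pi_0-1)$ bounds the relative entropy of one cycle by $Cq^\alpha$. The segment up to the first renewal has the same law under both hypotheses, and together with $n$ cycles it determines $Y_1^n$. Thus $\mathcal D(\mathbb P_1\|\mathbb P_0)\le Cnq^\alpha=C\theta^\alpha$. By (1), a small $\theta$ gives covertness.

*(Number of bits)* The cycle lengths have second moments bounded uniformly in $q$. So the first $cn$ cycles end before time $n$ with probability tending to one. Each cycle independently contains padding with probability at least $qp_*^{d+1}$. This proves (a).

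*(Converse)* We may assume $\gamma\le1/2$. Choose $a$ with $1+a>\alpha_d$ and $a/(1+a)<\gamma$. For a large constant $C_1$, set
$$T=\lceil C_1\ln n\rceil,\qquad \ell=\lceil n^\gamma/T^2\rceil,\qquad \lambda=nT/\ell .$$
For large $n$ we have $1\le\lambda\le n$. By (2), the terms with $t>T$ contribute at most $c_1\lambda^{-a}/2$ to (4).

Fix an entry $z=(\xi,y)$. The terms of (4) with $t\le T$ sum to
$$\max_\psi\sum_w\psi(w)\big(\nu_{|w|}(w)-\lambda P_y(w)\big),$$
where $\psi$ ranges over $[0,1]$-valued functions on words of lengths $1,\dots,T$. The attainable vectors $(\nu_t)_{t\le T}$ form a convex polytope. By the minimax theorem, a single function $\psi_z$ satisfies, for every rule from $z$,
$$\sum_w\psi_z(w)\nu_{|w|}(w)\ \ge\ \theta_z:=\lambda\sum_w\psi_z(w)P_y(w)+\tfrac12c_1\lambda^{-a}.\tag{5}$$

For each entry, Willie computes
$$N_z=\sum_{i\le n-T}\mathbb I\{Y_i=y\}\sum_{t=1}^T\psi_z(Y_{i+1}^{i+t}).$$
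He declares $H_1$ if he sees a forbidden transition or if some $N_z\ge\ell\theta_z/2$. Under $H_0$ we have $\mathbb E N_z\le n\theta_z/\lambda$. Markov's inequality gives $\mathbb P_{FA}\le2K/T\to0$.

Under $H_1$, call a maximal run of padded packets an *excursion*. With probability tending to one, every $T$ consecutive packets from Jack include one of the largest size. Each excursion then carries at most $\Delta T$ bits. If also $n_c\ge n^\gamma$, at least $n^\gamma/(\Delta T)-2\ge K\ell$ excursions start in $[2,n-T]$. If there is no forbidden transition, each of them starts at an entry, so some entry starts at least $\ell$ of them.

Fix an entry $z$. If the $j$th excursion starting at $z$ within $[2,n-T]$ starts at time $i$, put
$$\zeta_j=\sum_{t\le\min(\tau,T)}\psi_z(Y_{i+1}^{i+t})\in[0,T].$$
Put $\zeta_j=T$ if there is no such excursion. Given Alice's randomness and $X_1^{i+d}$, her continuation is a rule from $z$. By (5), $\zeta_j$ therefore has conditional mean at least $\theta_z$. Also, $\zeta_j$ is determined before the next excursion starts. Using $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$ and conditioning successively gives
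$$\mathbb P\Big(\sum_{j\le\ell}\zeta_j<\ell\theta_z/2\Big)\le e^{-\ell\theta_z/(8T)}.$$
This tends to zero, since $\ell\theta_z/T\ge c\,\ell^{1+a}n^{-a}T^{-1-a}\to\infty$. When $z$ starts at least $\ell$ excursions, $N_z\ge\sum_{j\le\ell}\zeta_j$. A union bound over entries gives $\mathbb P_{MD}\to0$, which proves (b).

For (c), delete an open configuration $(\xi,y)$ if, for some possible next window $\xi'$, every configuration $(\xi',y')$ with $P(y,y')>0$ has already been deleted. Repeat until nothing changes. From a surviving open configuration, some rule avoids all forbidden transitions. That rule has $\|\nu_t\|_\alpha^\alpha\le C\kappa^tp_*^{-(\alpha-1)t}$, which decays geometrically for $\alpha$ near one. So if $\alpha_d=1$, every entry is deleted.

From a deleted configuration, every rule makes a forbidden transition by time $\min(\tau,K)$ with probability at least $p_*^K$. Hence the probability that $j$ excursions start in $[2,n-K]$ with no forbidden transition is at most $(1-p_*^K)^j$. By (2), the first $j+1$ excursions and the last $K$ packets carry at most $Cj$ bits in expectation. The test that looks only for forbidden transitions thus has $\mathbb P_{FA}=0$ and
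$$\mathbb P_{MD}\le(1-p_*^K)^j+Cj/k_n+o(1).$$
Take $j=\lceil\sqrt{k_n}\rceil$. ∎

If $|\mathcal A|\ge2$ and no transition is forbidden, Alice can stop padding at once, so $\alpha_0=\infty$. A few forbidden transitions are enough to produce every other positive exponent.

**Corollary 1.** Let $0<\gamma\le1/2$ and $b=2^{-1/\gamma}$. On three sizes, labeled $1<2<3$, let
$$P=\begin{pmatrix}1/2&0&1/2\\0&b&1-b\\1/2&1/2&0\end{pmatrix}.$$
Without delay, the throughput exponent is $\gamma$. With a delay of one packet, the throughput is $\Theta(\sqrt n)$.

*Proof.* Let $d=0$. From an open configuration $(x,3)$, Jack's next size may be $3$, which forces the forbidden transition $3\to3$. A rule with finite norms must therefore start at the entry $(1,2)$ and avoid those configurations. Since $2\to1$ is forbidden, it must turn Jack's whole run of $1$s into $2$s. For that rule, $\|\nu_t\|_\alpha^\alpha=\Theta\big((2^{-\alpha}b^{1-\alpha})^t\big)$. The norms are summable exactly when $1-1/\alpha<\gamma$.

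For $d=1$, the entry $((1,3),2)$ closes in one step through an allowed transition, so $\alpha_1=\infty$. ∎

## IV. Assumption 2: Packet Sizes Follow a Hidden Markov Model

For a nonempty word $w$, define a Boolean matrix $M_w$ on the hidden states. Set $M_w(i,j)=1$ if some path $i\to z_1\to\dots\to z_{|w|}=j$ of positive probability has $\phi(z_t)=w_t$ for all $t$. Then $M_{uv}=M_uM_v$ in Boolean arithmetic, and $w$ is possible exactly when $M_w\ne0$.

A *detour* is a pair of distinct words $u\le v$ with $M_u(i,j)=M_v(i,j)=1$ for some $i,j$. To search for one, form the product graph on pairs of hidden states $(z,z')$ with $\phi(z)\le\phi(z')$. A detour corresponds to a path from the diagonal to the diagonal through a pair with strict inequality. Its existence can therefore be tested in polynomial time.

**Theorem 2.** Under Assumption 2, if a detour exists, then there is a finite delay with which Alice can covertly insert $c\sqrt n$ bits for some $c>0$. Otherwise the throughput is bounded, even with unlimited delay.

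*Proof.* We begin with a standard minimal-ideal argument for finite semigroups. Let $\mathcal S=\{M_w\}$. It contains a nonzero idempotent, namely a suitable power of the matrix of a closed path. Choose a nonzero idempotent $E=M_e$ for which the monoid $E\mathcal SE$ is smallest.

Let $A\in E\mathcal SE$ be nonzero. By irreducibility, $AB$ has a nonzero diagonal entry for some $B\in\mathcal S$. Since $(ABE)^kAB=(AB)^{k+1}\neq0$, some power $E'$ of $ABE$ is a nonzero idempotent. We have $E'\mathcal SE'\subseteq E\mathcal SE$, so minimality forces equality, and the identities $E'$ and $E$ coincide. Thus $A$ has a right inverse in the finite monoid $E\mathcal SE$ and is a unit. Consequently there is $N$ with $A^N=E$ for every such $A$.

Call a pair of distinct words $U\le V$ with $M_U=M_V\ne0$ a *swap*. We have shown:

> $(\ast)$ If $u\le v$ are distinct and both $eue$ and $eve$ are possible, then $(eue)^N$ and $(eve)^N$ form a swap.

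Every swap is a detour. Conversely, irreducibility lets us extend the two words of a detour by a common prefix that begins with $e$ and a common suffix that ends with $e$, keeping both possible. So by $(\ast)$, a detour yields a swap.

*(Achievability)* **Construction:** Take a swap $U,V$ and cut the flow into blocks of length $|U|$. Alice replaces each block equal to $U$ by $V$, independently with probability $q=\theta/\sqrt n$. The delay is $|U|-1$.

**Analysis:** *(Covertness)* Give Willie the hidden states at the block boundaries. The pairs (block, final hidden state) form a Markov chain under both hypotheses. If $Q(w,j\mid i)$ is its kernel under $H_0$, then Alice moves mass $qQ(U,j\mid i)$ from $(U,j)$ to $(V,j)$. Since $M_U=M_V$, we have $Q(V,j\mid i)>0$ whenever this mass is positive. The chi-square bound gives relative entropy at most $Cq^2$ per block, so $\mathcal D(\mathbb P_1\|\mathbb P_0)\le C\theta^2$. Take $\theta$ small.

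*(Number of bits)* With probability tending to one, at least $cn$ blocks equal $U$, and at least $cnq/2$ of them are replaced.

*(Converse)* Suppose there is no detour. Call a word of length $n\ge2J$ *typical* if it is possible and each of its two end segments of length $J$ has both of these properties:

- it contains more than $2cJ$ disjoint copies of $e$;
- its total size is within $cJ$ of $\mu J$.

For a small fixed $c$, the ergodic theorem shows that $X_1^n$ is typical with probability at least $1-\eta_J$, where $\eta_J\to0$ does not depend on $n$. Willie declares $H_0$ exactly on typical words.

Suppose both $X_1^n$ and $Y_1^n$ are typical. Each end segment receives at most $2cJ$ bits, so each contains an unpadded copy of $e$. By $(\ast)$, no packet between those two copies is padded. Hence $n_c\le4cJ$. If $\mathbb P(n_c\ge k_n)\to1$ with $k_n\to\infty$, it follows that $\limsup\mathbb P_e\le\eta_J$. Let $J\to\infty$. ∎

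## V. Assumption 3: Packet Sizes Are Stationary and Mixing

In this section the delay is unlimited. Let $f_L$ be the joint pmf of $L$ consecutive sizes, and let $S(x)=\sum_i(x_i-\mu)$. If $h$ is coordinatewise nondecreasing, inserting $k$ bits raises $S+h$ by at least $k$. Willie can choose the least noisy statistic of this form, so we define
$$v_L=\min_{h\ \text{nondecreasing on }\mathcal A^L}\operatorname{Var}\big(S(X_1^L)+h(X_1^L)\big).$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** Under Assumption 3, the limit $\sigma_\uparrow^2=\lim_L v_L/L$ exists. Put
$$C_\epsilon=2\sigma_\uparrow\,\Phi^{-1}\!\left(\tfrac12+\epsilon\right).$$
With unlimited delay, Alice can covertly insert $c\sqrt n$ bits for every $c<C_\epsilon$, and for no $c>C_\epsilon$.

If all nondecreasing functions of the sizes are nonnegatively correlated, as they are for i.i.d. sizes, then $h=0$ is optimal. In that case $\sigma_\uparrow^2$ is the variance rate of the total size. Under Assumption 2, Theorems 2 and 3 show that $\sigma_\uparrow>0$ exactly when a detour exists.

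We use Ibragimov's central limit theorem [13]. For a bounded stationary sequence with summable $\beta$-mixing coefficients, the variance of a sum of $n$ terms divided by $n$ tends to the sum of all autocovariances. The centered sum divided by $\sqrt n$ tends to a normal law with that variance, possibly zero. In particular, the family $S(X_1^L)^2/L$ is uniformly integrable. The next two lemmas are proved in Appendix B.

**Lemma 2.** For each $L$ there is a function $g=g_L$ on $\mathcal A^L$ such that:

1. $g-S$ is nondecreasing, $\mathbb Eg=0$, and $\mathbb Eg^2=\mathbb E[gS]=v_L$;
2. $|g|\le\Delta L$ almost surely, and the family $g_L^2/L$ is uniformly integrable;
3. some measure $F$ on $\{(x,y):x\le y\}$ has first marginal $g^-f_L$ and second marginal $g^+f_L$.

**Lemma 3.** For every $j$ and $\delta>0$ there are $r_0$ and $C_0$ with the following property. Cut the flow into $j$ consecutive segments of length at least $r_0$, and let $\Pi$ be the product of their laws. Then $\|\mathbb P_0-\chi\Pi\|_1\le\delta$ for a function $0\le\chi\le C_0$ that depends only on the $r_0$ packets on either side of each cut.

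*Proof of Theorem 3.* The existence of the limit is proved with the converse, which does not use the achievability part.

*(Achievability)* Assume $\sigma_\uparrow>0$. Fix $\theta>0$ and $0<\eta<\sigma_\uparrow^2$. Let $R=\max(|g|,|S|)$. By uniform integrability, choose $B$ with $2\,\mathbb E[R^2;R>B\sqrt L]\le\eta L$ for all $L$. For now fix an integer $m\ge4B^2\theta^2$, and set
$$L=\lfloor n/m\rfloor,\qquad t=\theta/\sqrt{mL}.$$

**Construction:** We first pad a single block of length $L$. Let $F'$ be the restriction of $F$ to pairs with $R\le B\sqrt L$ at both ends. By Lemma 2, $\int(S(y)-S(x))\,dF=v_L$. On a removed pair, $S(y)-S(x)\le2\max(R(x),R(y))$, and this maximum exceeds $B\sqrt L$. The removed pairs therefore contribute at most $2\,\mathbb E[|g|R;R>B\sqrt L]\le\eta L$.

Change the block $x$ to $y$ with probability $tF'(x,y)/f_L(x)$, and otherwise keep it. For each $x$ these probabilities sum to at most $tB\sqrt L\le1/2$. The output has law $(1+u)f_L$, where
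$$\mathbb Eu=0,\qquad |u|\le B\theta/\sqrt m,\qquad \mathbb Eu^2\le t^2v_L.\tag{6}$$
At most $2B\sqrt L$ bits are inserted, and the mean is at least $t(v_L-\eta L)$.

This operation may create an impossible pattern where the block meets its neighbors, so we trim it. Let $T=\lfloor L^{3/4}\rfloor$ and $r=\lfloor L^{1/8}\rfloor$. The positions $T+1,\dots,2T$ contain $\lfloor T/r\rfloor$ disjoint intervals of length $r$. Since at most $2B\sqrt L$ packets are padded, one of these intervals receives padding with probability only $\mathcal O(L^{-1/8})$. Choose a second such interval in $L-2T+1,\dots,L-T$. Let $I$ run from the start of the first to the end of the second.

Take the conditional law of the output on $I$ given the input on $I$. Its output density is $1+u_I$, where $u_I=\mathbb E[u\mid X_I]$ also satisfies (6). The mean number of bits lost by trimming is
$$\mathbb E\big[u\,S(X_{I^c})\big]=\mathcal O\big(t\sqrt{LT}\big)=o(tL).$$
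Alice applies this conditional law independently to the copy of $I$ in each of the $m$ blocks. Call the resulting kernel on the whole flow $W$.

**Analysis:** *(Covertness)* The copies of $I$ cut the flow into $2m+1$ segments. Take $\Pi$ and $\chi$ from Lemma 3. Then $\Pi W=\Lambda\Pi$, where $\Lambda=\prod_{j=1}^m(1+u_j)\le2^m$ and $u_j$ is $u_I$ evaluated on the $j$th copy.

For large $n$ we have $r\ge r_0$. Under input law $\Pi$, Alice then changes the value of $\chi$ with probability $\mathcal O(mL^{-1/8})$. Hence $\|(\chi\Pi)W-\chi\Lambda\Pi\|_1\to0$, and
$$\|\mathbb P_1-\Lambda\mathbb P_0\|_1\le\|(\mathbb P_0-\chi\Pi)W\|_1+o(1)+\|\Lambda(\chi\Pi-\mathbb P_0)\|_1\le(1+2^m)\delta+o(1).$$
Since $\delta$ is arbitrary, the left side tends to zero. Moreover, the joint law of the $m$ copies under $\mathbb P_0$ is within $m\beta(T)\to0$ of their product law.

All these errors vanish for each fixed $m$. They therefore still vanish if $m=m_n\to\infty$ slowly enough, which we now assume. This gives
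$$\mathbb V(\mathbb P_1,\mathbb P_0)=\mathbb E_\Pi(1-\Lambda)^++o(1).$$
Under $\Pi$ the $u_j$ are i.i.d. By (6), every subsequence has a further subsequence on which $m\,\mathbb Eu_j^2\to b^2\le\theta^2\sigma_\uparrow^2$. Along it, Lindeberg's theorem and the law of large numbers give
$$\ln\Lambda=\sum_ju_j-\tfrac12\sum_ju_j^2+\mathcal O(m^{-1/2})\ \Rightarrow\ \mathcal N(-b^2/2,\,b^2).$$
Thus $\mathbb E_\Pi(1-\Lambda)^+\to2\Phi(b/2)-1$. By (1), the scheme is covert whenever $\theta\sigma_\uparrow<2\Phi^{-1}(\frac12+\epsilon)$.

*(Number of bits)* Up to total variation $o(1)$, $n_c$ is a sum of $m$ i.i.d. variables in $[0,2B\sqrt L]$. The sum has mean at least $\theta(\sigma_\uparrow^2-\eta-o(1))\sqrt n$. Its variance is at most $2B\sqrt L$ times its mean, and $\sqrt L=o(\sqrt n)$. So its ratio to its mean tends to one in probability. Taking $\eta$ small and $\theta$ near its upper limit achieves every $c<C_\epsilon$.

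*(Converse)* Fix $L$. Divide the flow into blocks of length $L$, each followed by a gap of length $r=\lfloor\sqrt L\rfloor$. Let $\zeta_j$ be $g_L$ of block $j$ plus $S$ of the following gap. Let $G_n$ be the sum of the complete $\zeta_j$, plus $S$ of the remaining packets. Then $G_n-S$ is nondecreasing. By Ibragimov's theorem, $G_n/\sqrt n\Rightarrow\mathcal N(0,w_L)$ and $\operatorname{Var}(G_n)/n\to w_L$, where
$$w_L=\frac1{L+r}\sum_{j\in\mathbb Z}\operatorname{Cov}(\zeta_0,\zeta_j).$$

We estimate $w_L$ as $L\to\infty$. Two variables bounded by $M$ and separated by $k$ packets have covariance at most $2M^2\beta(k)$ in absolute value. This gives three estimates.

- A gap term has $L^2$ norm $\mathcal O(L^{1/4})$, so $\operatorname{Var}\zeta_0=v_L+o(L)$.
- Truncating $g_L$ at a large multiple of $\sqrt L$, and using uniform integrability and $\beta(r)\to0$, gives $\operatorname{Cov}(\zeta_0,\zeta_1)=o(L)$.
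- The terms with $|j|\ge2$ total at most $CL^2\sum_{j\ge1}\beta(jL)\le CL\sum_{k>L/2}\beta(k)=o(L)$.

Hence $w_L=v_L/L+o(1)$. Since $v_n\le\operatorname{Var}G_n$, we obtain $\limsup v_n/n\le\liminf v_L/L$. So the limit exists, and $w_L\to\sigma_\uparrow^2$.

Finally, suppose $\mathbb P(n_c\ge c\sqrt n)\to1$. Willie compares $G_n$ with $c\sqrt n/2$. Because $G_n(Y)\ge G_n(X)+n_c$, he achieves $\limsup\mathbb P_e\le\Phi\big(-c/(2\sqrt{w_L})\big)$, read as zero if $w_L=0$. If $c>C_\epsilon$, this is below $\frac12-\epsilon$ for large $L$. ∎

## VI. Discussion

### A. The bound of [1] for dependent sizes

Let $Z_i$ be independent fair bits, and let $X_i=10+Z_i-2Z_{i-1}$. This is a Markov chain on four sizes. Every size has two successors, so $c(n)=n$. The total size has variance $(1+o(1))n/4$.

Suppose $Y_1^n\ge X_1^n$ is possible, with underlying bits $Z_i'$. The differences $\delta_i=Z_i'-Z_i$ satisfy $\delta_i\ge2\delta_{i-1}$, so $\delta_i=1$ is impossible for $i<n$. Once some $Z_j=0$, it follows that $\delta_i=0$ for $j\le i<n$. Only the packets up to the first zero of $Z$, and the last packet, can be padded.

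So the throughput is bounded at every delay. Moreover, every scheme with finite $\mathcal D(\mathbb P_1\|\mathbb P_0)$ has $\mathbb En_c=\mathcal O(1)$. In contrast, the proof of [1, Thm. 3] claims a mean of order $\sqrt n$ with bounded relative entropy. That proof uses one history for both Jack's conditional law and Willie's, but the two histories differ after an insertion. The example also shows that $\sigma_\uparrow$ can vanish when the variance rate of the total size does not.

### B. Recovering the original packets

Each of our constructions pads $\mathcal O(\sqrt n)$ packets with high probability. Their positions and original sizes can be listed in $\mathcal O(\sqrt n\log n)$ bits. Alice writes this list in the flags of the last $n^{2/3}$ packets, and Bob uses it to extract her bits and restore the flow. In Theorems 1 and 2, she first confines padding to an initial fraction of the cycles or blocks, which changes only the constant.

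As in [1], we count inserted payload bits and do not charge for flags. The converses bound $n_c$ whatever Bob is told. They do not bound information carried by flags, by timing, or by the choice of padded positions.

### C. Hidden Markov sizes without delay

For a Markov chain, the deletion procedure in the proof of Theorem 1 decides whether the throughput is bounded. No such procedure exists when the state is hidden.

**Proposition 1.** Given a model with rational probabilities satisfying Assumption 2, it is undecidable whether the zero-delay throughput is bounded.

*Proof.* Let $p(w)$ be the acceptance probability of a probabilistic finite automaton with rational transitions. It is undecidable whether $\sup_wp(w)=1$ [14].

Concatenate i.i.d. sessions. A session consists of a word $w$ with uniform letters and geometric length (possibly zero), then a query symbol, then a verdict that is "yes" with probability $p(w)$ and "no" otherwise. Number the $M$ symbols $0,\dots,M-1$, with the query as $0$, and call the stationary symbol stream $(Z_i)$. Let $B_i$ be a fair bit at a query followed by "yes", and zero elsewhere. The sizes
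$$X_i=2(M^2+Z_i-MZ_{i-1})+B_i$$
satisfy Assumption 2 and reveal $(Z_i,B_i)$.

The argument of Section VI-A applies with $\delta_i\ge M\delta_{i-1}$. After the first session and before the last two packets, the only padding that keeps the flow possible raises $B_i$ from $0$ to $1$ at a query followed by "yes".

Suppose $\sup p\le1-\eta$. Given $w$ and $B_i=0$, the verdict is "yes" with probability $p(w)/(2-p(w))\le1-\eta$. So Alice makes $j$ paddings in that range without producing an impossible flow with probability at most $(1-\eta)^j$. The throughput is bounded.

Suppose $\sup p=1$. Given $k$, choose $w$ with $1-p(w)\le k^{-2}$, and let $\pi$ be the probability that a session has word $w$. In each such session after the first, if $B_i=0$ at the query, Alice raises it with probability $q=k/(n\pi)$. The expected number of paddings followed by "no" is at most $1/k$. With those paddings canceled, the relative entropy is $\mathcal O(nq^2)\to0$ for fixed $k$. Hence $\limsup\mathbb V\le1/k$. She inserts at least $ck$ bits with probability $1-\mathcal O(1/k)-o(1)$, where $c$ does not depend on $k$. Letting $k\to\infty$ slowly shows that the throughput is not bounded. ∎

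## VII. Future Work

When $1<\alpha_d\le2$, Theorem 1 determines the throughput only up to a factor $n^{o(1)}$. We also have no general algorithm for evaluating $\alpha_d$. The exact constant at a fixed delay remains open, as do the fixed-delay exponents for higher-order chains. Long-range dependent traffic lies outside Assumption 3.

## VIII. Conclusion

For dependent packet sizes, unpredictability alone does not give Alice room to hide. With Markov sizes and a fixed delay, her exponent is set by how inconspicuously she can finish one insertion. With hidden Markov sizes and enough delay, the throughput is of order $\sqrt n$ or bounded, according to whether a detour exists. With summable mixing and unlimited delay, the limit is $2\sigma_\uparrow\Phi^{-1}(\frac12+\epsilon)\sqrt n+o(\sqrt n)$ bits.

## Appendix A: Proof of Lemma 1

For a rule $W$ from any open configuration $z$, and any $\lambda>0$, let $J(W,\lambda)$ be the left side of (4). Put $e_z(\lambda)=\inf_WJ(W,\lambda)$, which is nonincreasing in $\lambda$. Let
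$$G=\Big\{z\text{ open}:\ \inf_{\lambda\ge1}\lambda^ae_z(\lambda)=0\Big\}.$$
We must show that $G$ contains no entry. There are finitely many configurations, so for some $c_0>0$,
$$e_z(\lambda)\ge c_0\min(1,\lambda^{-a})\qquad\text{for all open }z\notin G\text{ and all }\lambda>0.\tag{7}$$
Call a configuration *good* if it is closed or lies in $G$. Fix $1<\alpha<1+a$ and a small $\eta>0$. For each $z=(\xi,y)\in G$, choose $\lambda\ge1$ and a rule $W$ with $J(W,\lambda)\le\eta\lambda^{-a}$. The constants $C$ below do not depend on $\eta$, $\lambda$, or $W$.

**Step 1: failures have a small moment.** Say that $W$ *fails* at the first time $t\le\tau$ at which

(i) $\nu_t(Y_1^t)>2\lambda P_y(Y_1^t)$, or

(ii) condition (i) does not hold and $(\xi_t,Y_t)$ is not good.

Let $b_t(w)$ be the probability of failing at time $t$ with output $w$. Let $w^-$ be $w$ without its last letter, and give the empty word $P_y$-probability one. We claim that
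$$\sum_{t,w}b_t(w)^{1+a}P_y(w^-)^{-a}\le C\eta.\tag{8}$$
Split $b_t(w)$ into its type (i) part and one type (ii) part for each value of $\xi_t$. The number of parts is bounded, so it suffices to bound the sum for each type.

Type (i) failures have total mass at most $2J(W,\lambda)\le2\eta\lambda^{-a}$. Since there was no earlier failure, $b_t(w)\le2\lambda P_y(w^-)$. Their contribution is thus at most $(2\lambda)^a\cdot2\eta\lambda^{-a}=2^{1+a}\eta$.

Type (ii) failures form disjoint events indexed by $(t,w,\xi_t)$. Let such an event have probability $m>0$, and put $\rho=m/P_y(w)\le2\lambda$. Given the event, the continuation of $W$ is a rule from the open configuration $z'=(\xi_t,w_t)\notin G$. If its measures are $\nu_k'$, the event contributes $m\nu'_k(w')$ to $\nu_{t+k}(ww')$.

For nonnegative numbers, $(\sum_ix_i-x)^+\ge\sum_i(x_i-x)^+$. Apply this word by word, and use $P_y(ww')=P_y(w)P_{w_t}(w')$ and (7). Summing over the events gives
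$$\eta\lambda^{-a}\ \ge\ \sum m\,e_{z'}(\lambda/\rho)\ \ge\ c_0\sum m\min\big(1,(\rho/\lambda)^a\big)\ \ge\ c_0(2\lambda)^{-a}\sum m\rho^a .$$
Since $m/P_y(w^-)\le\rho$, this proves (8).

**Step 2: a good move always exists.** For $(\xi,y)\in G$ and every possible next window $\xi'$, there is a good configuration $(\xi',y')$ with $P(y,y')>0$. Otherwise every rule would fail at time one with probability at least $p_*$, contradicting (8) for small $\eta$. Fix such a $y'$ and call it the *default move*.

**Step 3: restarting.** We build a new rule in rounds. A round from $z\in G$ follows the rule $W$ chosen for $z$. If a move would be a failure, Alice makes the default move instead and the round ends. If the resulting configuration is open, it lies in $G$, and she starts a new round there. The new rule makes no forbidden transition, so its outputs satisfy $P_y(w)\ge p_*P_y(w^-)$.

Let $u_t(w)$ be the probability that the first round lasts at least $t$ steps and its first $t$ outputs are $w$. Then $u_t\le(2\lambda/p_*)P_y$, and $\|u_t\|_1\le C\kappa^t$ by (2). Hence $\sum_t\|u_t\|_\alpha<\infty$.

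Let $r_t(w)$ be the probability that the first round ends by a default move at time $t$ with output $w$. Then $r_t(w)\le\sum_{x\in\mathcal A}b_t(w^-x)$, so (8) gives $\|r_t\|_{1+a}^{1+a}\le C\eta$. Also $\|r_t\|_1\le C\kappa^t$. By (3), we can fix $\eta$ so small that
$$\sum_t\|r_t\|_\alpha\le\frac1{2K}\qquad\text{for every }z\in G.$$

Let $\nu_t^{(j)}$ be the part of the new rule's measure $\nu_t$ in which step $t$ belongs to round $j$. Put $A_j=\max_{z\in G}\sum_t\|\nu_t^{(j)}\|_\alpha$, so that $A_1<\infty$. Split $\nu_t^{(j+1)}$ according to the length and final configuration of the first round. Each piece is the concatenation of a part of some $r_k$ with some $\nu^{(j)}_{t-k}$, and its norm is the product of their norms. The triangle inequality gives
$$A_{j+1}\le K\cdot\frac1{2K}\cdot A_j=\frac{A_j}2.$$
Thus the new rule has $\sum_t\|\nu_t\|_\alpha\le2A_1<\infty$ from every $z\in G$.

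If $G$ contained an entry, we would have $\alpha_d\ge\alpha$ for every $\alpha<1+a$. This contradicts $1+a>\alpha_d$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We use the usual optimality conditions of isotonic regression. The nondecreasing functions form a polyhedral cone in $L^2(f_L)$ that contains the constants. Let $h$ be the projection of $-S$ onto this cone, and put $g=S+h$. Then $\mathbb Eg=0$, $\mathbb E[gh]=0$, and $\mathbb E[gh']\ge0$ for every nondecreasing $h'$. This gives item 1.

Since $h$ takes finitely many values, $h+\delta\,\psi(h)$ is nondecreasing for any function $\psi$ and all small $|\delta|$. Hence $\mathbb E[g\mid h]=0$, that is, $g=S-\mathbb E[S\mid h]$. Item 2 follows from Jensen's inequality, because conditional expectations of a uniformly integrable family are uniformly integrable.

Strassen's theorem [15] concerns two measures of equal mass on a finite partially ordered set. If every nondecreasing function has at least as large an integral under the second measure, then they have a coupling on $\{x\le y\}$. Apply it to $g^-f_L$ and $g^+f_L$ to get item 3. ∎

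*Proof of Lemma 3.* We first show that the joint law of the past $U=(X_i)_{i\le0}$ and the future $(X_i)_{i\ge1}$ is absolutely continuous with respect to the product of their laws. Let $N$ be a null set for that product. Write the future as $(X_1^r,V)$, and let
$$N'=\{(u,v):\ (u,w,v)\in N\text{ for some }w\in\mathcal A^r\text{ with }\mathbb P(X_1^r=w\mid V=v)>0\}.$$
Because $\mathcal A^r$ is finite, $N'$ is null for the product of the laws of $U$ and $V$. So the true probability of $N$ is at most $\mathbb P((U,V)\in N')\le\beta(r)$. Let $r\to\infty$.

Let $\varphi$ be the resulting density. Let $\varphi_r$ be its conditional expectation given $X_{-r+1}^{r}$ under the product law. Each $\varphi_r$ takes finitely many values, and $\varphi_r\to\varphi$ in $L^1$ by martingale convergence. Taking marginals proves the lemma for two segments.

For $j$ segments, split off the first one with error $\delta/2$, using some $\varphi_r$. By induction, approximate the law of the remaining $j-1$ segments with error $\delta/(2\max\varphi_r)$. The product of the two functions is the required $\chi$. ∎

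## References

[1] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of covert bit insertion in packets," in *Proc. Allerton Conf.*, 2018, arXiv:1810.03510.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] T. Filler, A. D. Ker, and J. Fridrich, "The square root law of steganographic capacity for Markov covers," in *Proc. SPIE Media Forensics and Security*, 2009.

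[7] T. Filler and J. Fridrich, "Fisher information determines capacity of ε-secure steganography," in *Proc. Information Hiding*, 2009.

[8] A. D. Ker, "The square root law of steganography: Bringing theory closer to practice," in *Proc. ACM IH&MMSec*, 2017.

[9] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[10] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] B. Jiang, P. Nain, and D. Towsley, "Covert cycle stealing in a single FIFO server," arXiv:2003.05135.

[12] K. Engel, *Sperner Theory*. Cambridge University Press, 1997.

[13] I. A. Ibragimov, "Some limit theorems for stationary processes," *Theory Probab. Appl.*, vol. 7, 1962.

[14] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *Proc. ICALP*, 2010.

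[15] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.
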